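# A direct convergence proof for the proximal point method in locally Lipschitz multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bento, Cruz Neto, López, Soubeyran and Souza proved that the cluster points of the multiobjective proximal point method are Pareto critical, for locally Lipschitz objectives on a closed convex subset of $\mathbb{R}^n$ and under upper and lower bounds on the parameters. We give a short proof of this theorem which compares the iterates with one fixed point. It uses the definitions of weakly Pareto point and Clarke directional derivative, and no scalarization, multiplier rule or subdifferential. Of the bounds on the parameters, only the upper one is needed. Under that bound, a projection argument also gives convergence of the whole sequence when the objectives are quasiconvex and some feasible point is at least as good as every iterate.

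**Keywords** Proximal method · multiobjective optimization · locally Lipschitz function · Pareto critical point · quasiconvex function

## 1 Introduction

Let $\mathcal{I}:=\{1,\dots,m\}$. For $u,v\in\mathbb{R}^m$ we write $u\preceq v$ if $u_i\le v_i$ for all $i\in\mathcal{I}$, and $u\prec v$ if $u_i<v_i$ for all $i\in\mathcal{I}$. We are concerned with finding Pareto critical points of a locally Lipschitz map $F=(f_1,\dots,f_m):\mathbb{R}^n\to\mathbb{R}^m$ in a closed convex set $\mathcal{D}$; definitions are given in Section 2.

Bonnel et al. [8] carried the proximal point method over to convex vector optimization. In the multiobjective setting, their method moves from $x^k$ to a weakly Pareto point of

$$F_k(x):=F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k \quad\text{in}\quad \Omega_k:=\{x\in\mathcal{D} : F(x)\preceq F(x^k)\}, \tag{1}$$

where $\lambda_k>0$ and $\varepsilon^k\succ0$ is a unit vector. Quasiconvex objectives were treated in [1, 6], and maxima of smooth functions in [7]. These works use optimality conditions for a scalarized subproblem and require $\Omega_k$ to be convex.

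Bento et al. [3] removed the convexity requirement. Their main result [3, Theorem 3] states that, for locally Lipschitz $F$, every cluster point of $\{x^k\}$ is Pareto critical, provided that

$$0<a\le\lambda_k\le b,\qquad 0<c\le\varepsilon_i^k\qquad \forall k\in\mathbb{N},\ i\in\mathcal{I}. \tag{2}$$

Their proof has three stages. A max-type scalarization shows that the steps vanish along a subsequence. Minami's Fritz John theorem [11], with a formula for the subdifferential of a distance function, then provides multipliers for each subproblem. Finally, the multipliers and subgradients are shown to be bounded, and closedness of the subdifferential and the normal cone allows a passage to the limit.

The simplest earlier proof that we know is the one in [2, Theorem 5], written for limiting subgradients in Hilbert spaces. It shortens the first stage by avoiding the scalarization. It keeps the other two stages, deriving the Fritz John conditions from Ekeland's principle, and it keeps the assumption (2). For Riemannian and inexact versions of the method, see [4, 5].

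The aim of this paper is to show that all three stages can be omitted. Near a noncritical cluster point $\hat{x}$ there is a point $z$ that improves every objective by more than the proximal term costs. This one point is feasible for all the subproblems, and it strictly dominates $x^{k+1}$ in (1) as soon as $x^k$ is close to $\hat{x}$. Since we never need to know that $x^{k+1}$ is close to $\hat{x}$, the constants $a$ and $c$ play no role.

Two ingredients of this argument have precedents. The observation that a descent direction at a cluster point produces points lying in every $\Omega_k$ appears in Bento, Ferreira and Sousa Junior [7, proof of Theorem 3.1], where these points are inserted in a normal cone inequality for the convex sets $\Omega_k$. Testing the subproblems against a fixed point along a subsequence is a standard device for scalar majorization methods; see Razaviyayn et al. [12]. Our contribution is to apply this test directly to the weak Pareto property, for which the shape of $\Omega_k$ is irrelevant.

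Section 2 fixes the definitions and Section 3 describes the method. Section 4 contains the proof of the main theorem, followed by the quasiconvex case. Section 5 closes with some remarks.

## 2 Multiobjective Optimization

We use the Euclidean norm and put $e:=(1,\dots,1)\in\mathbb{R}^m$. Given $G:\mathbb{R}^n\to\mathbb{R}^m$ and $\Omega\subset\mathbb{R}^n$, a point $x^*\in\Omega$ is a *weakly Pareto point* of $G$ in $\Omega$ if no $x\in\Omega$ satisfies $G(x)\prec G(x^*)$. The set of these points is written $\arg\min_w\{G(x):x\in\Omega\}$.

The *Clarke directional derivative* [9] of a locally Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$ is

$$f^\circ(x,d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}.$$

Taking $y=x$ gives the only property of $f^\circ$ that our proofs use:

$$\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}{t}\le f^\circ(x,d). \tag{3}$$

As in [3], a point $x\in\mathcal{D}$ is a *Pareto critical point* of $F$ in $\mathcal{D}$ if for each $y\in\mathcal{D}$ there is $i\in\mathcal{I}$ with $f_i^\circ(x,y-x)\ge0$.

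The map $F$ is *$\mathbb{R}^m_+$-quasiconvex* if each $f_i$ is quasiconvex, that is, has convex sublevel sets.

## 3 The proximal point method

### 3.1 Compromise problem

The method is motivated in [3] by a group of $m$ agents, where $f_i(x)\geq 0$ is the gap between the ideal payoff of agent $i$ and the payoff obtained at $x$. In that model, $\Omega_k$ consists of the moves from $x^k$ that hurt nobody, and the proximal term is the cost of moving. The group never chooses a move when another admissible move is strictly better for all its members, costs included. This is the property on which our proof rests.

### 3.2 The algorithm

From here on, $\mathcal{D}\subset\mathbb{R}^n$ is nonempty, closed and convex, and each $f_i$ is locally Lipschitz. The parameters satisfy $\lambda_k>0$, $\varepsilon^k\succ0$ and $\|\varepsilon^k\|=1$. In particular, $\varepsilon^k\preceq e$. With $F_k$ and $\Omega_k$ as in (1), the method of [3] is the following.

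**Algorithm 1**

*Initialization:* Pick $x^0\in\mathcal{D}$.

*Stopping rule:* If $x^k$ is Pareto critical, stop and let all later iterates equal $x^k$.

*Iterative step:* Otherwise, pick any

$$x^{k+1}\in\arg\min{}_w\{F_k(x):x\in\Omega_k\}. \tag{4}$$

In [3] the objectives are normalized so that $F\succ0$. We need a lower bound only to guarantee that the iterates exist.

**Proposition 1** *If some component $f_j$ is bounded below on $\mathcal{D}$, then Algorithm 1 is well defined.*

*Proof* The set $\Omega_k$ is closed and contains $x^k$. The $j$th component of $F_k$ is continuous and coercive on $\Omega_k$, so it has a minimizer there. No point of $\Omega_k$ strictly improves this component, so the minimizer satisfies (4). □

## 4 Convergence Analysis

Let $\{x^k\}$ be any sequence generated by Algorithm 1.

### 4.1 Locally Lipschitz case

The following theorem contains [3, Theorem 3].

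**Theorem 1** *Suppose that $\lambda_k\le b$ for all $k\in\mathbb{N}$. Then every cluster point of $\{x^k\}$ is a Pareto critical point of $F$ in $\mathcal{D}$.*

*Proof* If the algorithm stops, the claim holds by the stopping rule. So assume that (4) holds for all $k$, and let $x^{k_l}\to\hat{x}$. Then $\hat{x}\in\mathcal{D}$. Since $F(x^{k+1})\preceq F(x^k)$ for all $k$ and $F$ is continuous,

$$F(\hat{x})\preceq F(x^k)\qquad\forall k\in\mathbb{N}. \tag{5}$$

Suppose that $\hat{x}$ is not Pareto critical. Then there is $y\in\mathcal{D}$ such that $d:=y-\hat{x}$ satisfies $f_i^\circ(\hat{x},d)<0$ for all $i\in\mathcal{I}$. By (3), we can fix $t\in(0,1]$ so small that

$$\frac{f_i(\hat{x}+td)-f_i(\hat{x})}{t}+\frac{b}{2}\,t\|d\|^2<0\qquad\forall i\in\mathcal{I}.$$

Thus the point $z:=\hat{x}+td$, which lies in $\mathcal{D}$ by convexity, satisfies

$$F(z)+\frac b2\|z-\hat{x}\|^2e\prec F(\hat{x}). \tag{6}$$

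By (5) and (6), $z\in\Omega_k$ for every $k$. Take $k=k_l$ so large that the strict inequality (6) persists when $\|z-\hat{x}\|$ is replaced by $\|z-x^k\|$. Using $\lambda_k\varepsilon^k\preceq be$ and (5), we obtain

$$F_k(z)\preceq F(z)+\frac b2\|z-x^k\|^2e\prec F(\hat{x})\preceq F(x^{k+1})\preceq F_k(x^{k+1}).$$

This contradicts (4). □

**Remark 1** The last paragraph of the proof rules out every $z\in\mathcal{D}$ satisfying (6), whether or not it is close to $\hat{x}$. Hence, if $\lambda_k\le b$ and (4) holds for all $k$, then each cluster point satisfies

$$\max_{i\in\mathcal{I}}\{f_i(z)-f_i(\hat{x})\}\ge-\frac b2\|z-\hat{x}\|^2\qquad\forall z\in\mathcal{D}. \tag{7}$$

This is strictly stronger than Pareto criticality. For instance, $0$ is critical for $f(x)=-|x|$ in $[-1,1]$, but it violates (7) for every $b$. Moreover, (7) needs only that $\mathcal{D}$ be closed and each $f_i$ be lower semicontinuous, because (5) then follows from

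$$f_i(\hat{x})\le\liminf_{l\to\infty} f_i(x^{k_l})=\inf_k f_i(x^k).$$

The upper bound on the parameters cannot simply be dropped.

**Example 1** Let $m=n=1$, $\mathcal{D}=\mathbb{R}$, $f(x)=|x|+1$, $x^0=3$ and $\lambda_k=2^k$. Then $x^{k+1}=x^k-2^{-k}$. Hence $x^k=1+2^{1-k}$ converges to $1$, which is not critical.

### 4.2 Quasiconvex case

The second convergence result of [3] can also be proved without multipliers. Put

$$E:=\{x\in\mathcal{D}:F(x)\preceq F(x^k)\ \ \forall k\in\mathbb{N}\}=\bigcap_{k}\Omega_k .$$

We show that each step is a projection onto a sublevel set, as is known for the scalar convex proximal method; see Daniilidis et al. [10]. The proof then ends with the usual Fejér monotonicity argument, as in [3, 8].

**Theorem 2** *Suppose that $F$ is $\mathbb{R}^m_+$-quasiconvex, that $E\ne\emptyset$, and that $\lambda_k\le b$ for all $k\in\mathbb{N}$. Then $\{x^k\}$ converges to a Pareto critical point of $F$ in $\mathcal{D}$.*

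*Proof* We may again assume that (4) holds for all $k$. If some $z\in\Omega_{k+1}$ satisfied $\|z-x^k\|<\|x^{k+1}-x^k\|$, then $F(z)\preceq F(x^{k+1})$ and $\lambda_k\varepsilon^k\succ0$ would give $F_k(z)\prec F_k(x^{k+1})$. As $\Omega_{k+1}\subset\Omega_k$, this is excluded by (4).

Therefore $x^{k+1}$ is the projection of $x^k$ onto $\Omega_{k+1}$, which is closed and, by quasiconvexity, convex. The projection is nonexpansive and fixes the points of $E\subset\Omega_{k+1}$, so

$$\|x^{k+1}-z\|\le\|x^k-z\|\qquad\forall z\in E,\ k\in\mathbb{N}. \tag{8}$$

Since $E\neq\emptyset$, the sequence is bounded and has a cluster point $\hat{x}$. By (5), $\hat{x}\in E$. By (8), $\|x^k-\hat{x}\|$ is nonincreasing, and it tends to zero along a subsequence. Hence $x^k\to\hat{x}$, and $\hat{x}$ is Pareto critical by Theorem 1. □

**Remark 2** Theorem 2 recovers [3, Theorem 4], with two hypotheses made explicit. The first is the bound on $\lambda_k$, which is used in the last step of the proof in [3] and cannot be omitted, by Example 1.

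The second is $E\ne\emptyset$. In [3] this is deduced from a completeness assumption, which provides a point $p\in\mathbb{R}^n$ with $F(p)\preceq F(x^k)$ for all $k$. When $\mathcal{D}\neq\mathbb{R}^n$, that point has to be required to lie in $\mathcal{D}$. Indeed, take $\mathcal{D}=\{(s,t):s>0,\ st\ge1\}$ and $f(s,t)=1+t^2$. Then $f$ is convex and attains its minimum over $\mathbb{R}^2$. It has no critical point in $\mathcal{D}$, because the direction from $(s,t)\in\mathcal{D}$ to $(2s,t/2)\in\mathcal{D}$ has derivative $-t^2<0$.

## 5 Final remarks

The proof of Theorem 1 uses three features of the method: the objective values do not increase, each iterate is weakly Pareto for its subproblem, and the proximal term is bounded by a fixed quadratic. The Lipschitz assumption serves only to give continuity and to define Pareto criticality.

We have treated the exact method in finite dimensions. The comparison of $\|z-x^k\|$ with $\|z-\hat{x}\|$ uses convergence in norm, so we make no claim about the weak cluster points considered in [2], nor about inexact variants.
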